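\documentclass[pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sym}{\Pi_{\mathrm{sym}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A square-root law for dequantization in every classical access model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dequantized algorithm replaces copies of an $n$-qubit state $\ket{x}$ by classical access to the vector $x\in\mathbb{C}^d$, where $d=2^n$.
Cotler, Huang and McClean showed that the usual choice, sample and query (SQ) access, can be far stronger than the copies, and raised the question of what the right classical analog is.
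We determine, up to factors polynomial in $n$, how well \emph{any} classical access model can stand in for polynomially many copies.
First, every decision task solvable from $T$ copies can be solved with $\mathcal{O}(T\sqrt d)$ SQ accesses, and this is tight up to logarithmic factors until it reaches $d$.
Second, no access model with queries of length $2^{\poly(n)}$ avoids the factor $\sqrt d$, even if the oracle has unlimited computing power.
In this sense quantum state inputs have no classical analog, and SQ access is nearly the best substitute.
For fixed $T$ the threshold in query length is sharp: with $d^{T+o(1)}$ query bits a constant number of answer bits suffices, while with $d^{T-\delta}$ query bits exponentially many are needed.
These results count accesses rather than running time.
We also give an explicit polynomial-time task whose exponential advantage survives SQ access in every basis combined with single-copy measurement data.
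\end{abstract}

\maketitle

\section{Introduction}

Many quantum learning algorithms receive their data as copies of a state $\ket{x}\propto\sum_i x_i\ket{i}$, where $x\in\mathbb{C}^d$ and $d=2^n$.
To judge whether such an algorithm has an advantage, one must decide what its classical competitor may learn about $x$.
Work on dequantization~\cite{tang19,tang21,chia} lets the competitor read entries of $x$ and sample indices with probability proportional to $|x_i|^2$.
With this \emph{sample and query} (SQ) \emph{access}, many proposed exponential speedups disappear.

Cotler, Huang and McClean~\cite{chm} asked whether SQ access is the right classical counterpart of a quantum state.
They found tasks that take constantly many SQ accesses but exponentially many copies.
They therefore proposed oracles that can be simulated from copies, such as access to measurement data.
Other variants have been studied since~\cite{legall,murca}.

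Their examples show that an oracle can be too strong.
A faithful counterpart must also be strong enough, and the familiar evidence on this side concerns one oracle at a time.
Forrelation is hard under SQ access~\cite{aa}, but it is easy given SQ access to the Fourier transform.
Purity and inner product estimation are hard from single-copy measurement data~\cite{cchl,all}, but they are easy given SQ access to the underlying vectors.
Each such advantage might be blamed on a poor choice of oracle.
Is there a classical access model that removes all of them, and if not, how close can one come?

We answer both questions for decision tasks, with cost measured by the amount of data access.
Our main lower bound applies to an arbitrary oracle that knows $x$ exactly and accepts queries of length $2^{\poly(n)}$.
Such a query can specify any basis, or any observable or measurement on polynomially many copies.
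For every such oracle, some task solvable from $T=\poly(n)$ copies requires $\Omega(\sqrt{Td})$ bits of answers (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
Our main upper bound says that ordinary SQ access solves \emph{every} $T$-copy task with $\mathcal{O}(T\sqrt d)$ accesses (Theorem~\ref{thm:upper}).
The worst-case cost of dequantization is thus $2^{n/2}$ up to polynomial factors, however the oracle is designed.
For SQ access itself, the linear dependence on $T$ is also necessary (Theorem~\ref{thm:tight}).

The closest earlier results concern a single copy.
A classical message of about $\sqrt d$ bits can replace one copy in a two-outcome measurement~\cite{raz,gs}, and this is optimal without interaction~\cite{gkkrw}.
With interaction, Klartag and Regev~\cite{kr} proved that $\Omega(d^{1/3})$ bits must be exchanged.
Their bound counts queries and answers together, so it says nothing once a query is long enough to name a vector.
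Hierarchies of multi-copy measurements are known~\cite{noller}, but they restrict the oracle to measuring copies.
As for upper bounds, the one-copy protocol applied to $x^{\otimes T}$ costs $d^{T/2}$.
For sign vectors, simulating a $T$-query quantum algorithm costs $d^{1-1/(2T)}$~\cite{aa,bggs}, which is trivial once $T$ is of order $n$.
Recent simulations of parallel quantum queries~\cite{blanc} hold on most inputs rather than in the worst case.

We first fix definitions and treat an explicit toy problem.
We then prove the separation for arbitrary access models, followed by the upper and lower bounds for SQ access.
We end by discussing what the results do and do not imply.

\section{A brief review on access models}

A \emph{decision task} consists of two disjoint sets of nonzero vectors in $\mathbb{C}^d$, the yes and no instances.
An algorithm solves the task if it is correct with probability at least $2/3$ on every instance.
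We write $\ket{x}$ for $x/\norm{x}$.
A quantum algorithm using $T$ copies accepts with probability $\bra{x}^{\otimes T}M\ket{x}^{\otimes T}$ for some operator $0\le M\le I$.
Unless stated otherwise, we do not bound the computation of either kind of algorithm.

\begin{definition}[SQ access~\cite{tang21,chm}]
One access to $\mathrm{SQ}(x)$ returns, at the caller's choice, an index $i$ drawn with probability $|x_i|^2/\norm{x}^2$, a requested entry $x_i$, or the norm $\norm{x}$.
\end{definition}

To reason about all access models at once we count bits, since a single real number could encode all of $x$.

\begin{definition}[Classical access model]
\label{def:model}
A classical access model is a party that knows $x$ and answers classical queries with classical messages.
It may use unlimited computation, private randomness and memory.
The conversation is a string of bits, and the bits so far determine who speaks next.
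An $(L,B)$-algorithm is a randomized algorithm that sends at most $L$ bits and receives at most $B$ bits in total.
\end{definition}

\noindent The access model is fixed before the task, just as SQ access is.
The algorithm may depend on the task in any way.
Counting the two directions separately is standard in the study of data structures~\cite{mnsw}.

With $L=2^{\poly(n)}$, a single access model can offer SQ access to $Ux$ for every unitary $U$, the expectation of every observable on $k=\poly(n)$ copies, and the outcome of every POVM on $k$ copies.
Here numbers are specified to finitely many digits, and we use that a POVM on $k$ copies is a mixture of POVMs with at most $d^{2k}$ outcomes.
The model can even accept a program of exponential length and run it on $x$.

\section{Exponential separation\\ for the Pauli symmetry problem}

We begin with a task that is efficient for a quantum computer and defeats SQ access and single-copy measurement data together.

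\begin{definition}[Pauli symmetry problem]
A unit vector $x\in\mathbb{C}^d$ is a yes instance if $Px=x$ for some $n$-qubit Pauli operator $P\neq I$.
It is a no instance if $|\braket{x|P|x}|\le 1/2$ for every such $P$.
\end{definition}

\noindent The quantum algorithm is a standard use of Bell sampling~\cite{bell,gikl}.

\begin{proposition}
The Pauli symmetry problem can be solved in polynomial time from $6n+20$ copies.
\end{proposition}
\begin{proof}
Measure $3n+10$ pairs of copies in the Bell basis, whose elements are labeled by $\mathbb{F}_2^{2n}$.
Accept if the outcomes lie in a common affine hyperplane.
The affine hyperplanes correspond exactly to the eigenspaces of the operators $P\otimes P$ with $P\ne I$, and they have probabilities $(1\pm\braket{x|P|x}^2)/2$.
So a yes instance is always accepted.
A no instance is accepted with probability at most $2\cdot4^n(5/8)^{3n+10}<0.02$.
\end{proof}

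\begin{proposition}
\label{prop:toy}
Suppose that in one access an algorithm may either learn $\braket{v|x}$ exactly for a vector $v$ of its choice, or measure one copy of $\ket{x}$ with a POVM of its choice.
Then it needs $\Omega(\sqrt d)$ accesses to solve the Pauli symmetry problem.
\end{proposition}
\begin{proof}
We bound a likelihood ratio from one side, as in~\cite{cchl}.
Let $\nu_0$ be the uniform measure on the unit sphere, and let $\nu_P$ be the uniform measure on the unit vectors fixed by $P$.
By concentration on the sphere and a union bound, a sample from $\nu_0$ is a no instance with probability $1-o(1)$.

Consider a deterministic algorithm making $m=\gamma\sqrt d$ accesses, where $\gamma$ is a small constant.
We only help it by refining each POVM into rank-one elements $c_a\ket{v_a}\!\bra{v_a}$ and revealing $\braket{v_a|x}$ along with the outcome $a$.
After Gram--Schmidt orthogonalization, the transcript specifies an isometry $V:\mathbb{C}^k\to\mathbb{C}^d$ with $k\le m$, and the vector $y=V^\dagger x$.
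Each outcome probability $c_a|\braket{v_a|x}|^2$ is a function of the transcript alone.
By induction, the posterior of $x$ is therefore the prior conditioned on $V^\dagger x=y$, and these probabilities cancel from likelihood ratios.

Put $A=V^\dagger PV$.
If $\norm{A}<1$, the likelihood ratio of the transcript under $\nu_P$ and $\nu_0$ is the ratio of the two densities of $V^\dagger x$ at $y$.
The formula for marginals of a uniform unit vector gives
\begin{align}
R_P={}&\frac{1}{\det(I+A)}\prod_{j=1}^k\frac{d-2j}{d-j}\nonumber\\
&\times\frac{\big(1-2y^\dagger(I+A)^{-1}y\big)_+^{d/2-k-1}}{(1-\norm{y}^2)^{d-k-1}}.
\label{eq:ratio}
\end{align}

We first bound $\norm{y}$ under $\nu_0$.
Given the past, a coordinate $z$ of $x$ in a new direction is circularly symmetric, with $\Expect|z|^2\le2/d$ and $\Expect|z|^4\le2(\Expect|z|^2)^2$.
A measurement outcome reweights its law by a factor of the form $|\alpha+\beta z|^2$.
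The mean of $|z|^2$ becomes
\begin{equation}
\frac{|\alpha|^2\Expect|z|^2+|\beta|^2\Expect|z|^4}{|\alpha|^2+|\beta|^2\Expect|z|^2}\le\frac4d.
\end{equation}
Hence $\norm{y}^2\le400m/d$ with probability at least $0.99$.

Fix a transcript with this property, and draw $P\ne I$ uniformly.
Orthogonality of Pauli operators gives $\Expect_P|\tr(FP)|^2\le2\norm{F}_F^2/d$ for every matrix $F$.
It follows that
\begin{align}
\Expect\norm{A}_F^2&\le\frac{2m^2}{d},&\Expect|\tr A|^2&\le\frac{2m}{d},\nonumber\\
\Expect|y^\dagger Ay|^2&\le\frac{2\norm{y}^4}{d},&\Expect\norm{Ay}^2&\le\frac{2m\norm{y}^2}{d}.
\end{align}
By Markov's inequality, for $96\%$ of the operators $P$, each of $\norm{A}_F$, $|\tr A|$, $d|y^\dagger Ay|$ and $d\norm{Ay}^2$ is $\mathcal{O}(\gamma)$.
For these $P$, the determinant and the product in Eq.~\eqref{eq:ratio} are $e^{\pm\mathcal{O}(\gamma)}$.
The identity $(I+A)^{-1}=I-A+A(I+A)^{-1}A$ gives $y^\dagger(I+A)^{-1}y=\norm{y}^2\pm\mathcal{O}(\gamma/d)$.
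So the numerator and denominator on the second line of Eq.~\eqref{eq:ratio} are both $e^{-d\norm{y}^2\pm\mathcal{O}(\gamma)}$.

For small $\gamma$ the averaged likelihood ratio is thus at least $0.9$, and
\begin{equation}
\Expect_P\Pr_{\nu_P}[\text{reject}]\ge0.9\big(\Pr_{\nu_0}[\text{reject}]-0.01\big).
\end{equation}
This extends to randomized algorithms by averaging.
A correct algorithm would make the left side at most $1/3$ and the right side larger than $1/2$.
\end{proof}

These accesses include SQ access in every basis, at infinite precision.
Of course, the advantage disappears if we add Bell measurements to the oracle.
We show next that no such repair can be final.

\section{Exponential separation\\ for every classical access model}

The idea is to hide $x$ in one of a very large number $K$ of random subspaces.
Testing all of them at once costs a quantum algorithm only about $\log K$ copies.
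The classical algorithm knows the subspaces, but it cannot describe them all to the oracle, and it does not know which one to ask about.

A \emph{pattern} is a function $h:[d]\to[r]$ together with a sign vector $w\in\{\pm1\}^d$.
It defines the subspace
\begin{equation}
W=\big\{(w_iz_{h(i)})_{i\in[d]}:z\in\mathbb{C}^r\big\},
\end{equation}
of dimension at most $r$.
Choosing $z$ uniformly from $\{\pm1\}^r$ gives a distribution $\mu_{h,w}$ on the sign vectors in $W$.
Let $\mu$ be the uniform distribution on $\{\pm1\}^d$.
We write $\mu(\ell)$ and $\mu_{h,w}(\ell)$ for the means of a function $\ell$.

\begin{definition}[Subspace union problem]
Fix $T$ and $K$ patterns with subspaces $W_1,\ldots,W_K$.
Let $\Pi$ project onto the span of all $u^{\otimes T}$ with $u\in\bigcup_jW_j$.
A sign vector $x$ is a yes instance if it lies in some $W_j$.
It is a no instance if $\bra{x}^{\otimes T}\Pi\ket{x}^{\otimes T}\le0.1$.
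\end{definition}

\noindent Measuring $\Pi$ solves this problem from $T$ copies.

\begin{theorem}
\label{thm:main}
Fix any classical access model.
Let $T,r,L,B$ be positive integers with $T\le\sqrt d/25$ and
\begin{equation}
10^6\,(L+B)\,e^{50B^2/r}\le\Big(\frac{d}{r+T}\Big)^{T}.
\label{eq:condition}
\end{equation}
Then some subspace union problem, solvable from $T$ copies, is not solved by any $(L,B)$-algorithm.
\end{theorem}

We take $K=\lfloor10^{-3}(d/(r+T))^T\rfloor$ and prove two lemmas.

\begin{lemma}
\label{lem:no}
For every choice of the $K$ patterns, a sample from $\mu$ is a no instance with probability at least $0.98$.
\end{lemma}
\begin{proof}
Let $\rho=\Expect_\mu\ket{x}\!\bra{x}^{\otimes T}$.
Consider a row of $\rho$ indexed by $T$ distinct elements of $[d]$.
It has entry $d^{-T}$ at each rearrangement of that tuple and zero elsewhere.
So $\rho$ is the direct sum of a block of norm $T!/d^T$ and a block supported on tuples with a repeated element.
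The second block has trace at most $T^2/(2d)$.
The rank of $\Pi$ is at most $K\binom{r+T-1}{T}\le K(r+T)^T/T!$.
Therefore
\begin{equation}
\tr(\Pi\rho)\le K\Big(\frac{r+T}{d}\Big)^T+\frac{T^2}{2d}\le0.002,
\end{equation}
and Markov's inequality completes the proof.
\end{proof}

The second lemma says that one random pattern estimates the probability of an event without bias, and with moderate variance even if the event is very rare.
Its use of hypercontractivity follows the analysis of the hidden matching problem~\cite{gkkrw}.

\begin{lemma}
\label{lem:moment}
Let $\ell:\{\pm1\}^d\to[0,1]$ satisfy $\mu(\ell)\ge e^{-b}$.
For a uniformly random pattern, $Z=\mu_{h,w}(\ell)/\mu(\ell)$ satisfies
\begin{equation}
\Expect Z=1,\qquad\Expect Z^2\le2e^{2b^2/r}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $w$ is uniform.
For the second, draw $x,x'$ from the same random pattern using independent $z,z'\in\{\pm1\}^r$.
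Then $\Expect\mu_{h,w}(\ell)^2=\Expect[\ell(x)\ell(x')]$.
Condition on $z$ and $z'$.
The pairs $(x_i,x_i')$ are now independent, with uniform marginals and correlation $\zeta=\frac1r\sum_sz_sz_s'$.
In terms of the Fourier coefficients of $\ell$,
\begin{align}
\Expect[\ell(x)\ell(x')\mid z,z']&=\sum_{S\subseteq[d]}\zeta^{|S|}\hat\ell(S)^2\nonumber\\
&\le\mu\big(\ell^{1+|\zeta|}\big)^{2/(1+|\zeta|)}\nonumber\\
&\le\mu(\ell)^{2-2|\zeta|}.
\end{align}
The first inequality replaces $\zeta$ by $|\zeta|$ and applies the hypercontractive inequality $\sum_St^{|S|}\hat\ell(S)^2\le\norm{\ell}_{1+t}^2$, valid for $0\le t\le1$~\cite[Ch.~9]{odonnell}.
The second uses $0\le\ell\le1$.
Since $\zeta$ is an average of $r$ independent signs,
\begin{equation}
\Expect Z^2\le\Expect e^{2b|\zeta|}\le2\cosh(2b/r)^r\le2e^{2b^2/r}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
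For a transcript $\tau$ of length at most $L+B$, let $\ell_\tau(x)$ be the probability that the oracle holding $x$ gives the answers in $\tau$ when it is sent the queries in $\tau$.
There are fewer than $2^{L+B+1}$ such functions.
They depend on the access model, but not on the task or the algorithm.
Call $\tau$ \emph{heavy} if $\mu(\ell_\tau)\ge2^{-B}/50$, and note that $2^{-B}/50\ge e^{-5B}$.

Choose the $K$ patterns independently and uniformly.
Let $\nu$ be the average of their distributions $\mu_{h,w}$, so that $\nu$ is supported on yes instances.
For heavy $\tau$, Lemma~\ref{lem:moment} shows that $\nu(\ell_\tau)/\mu(\ell_\tau)$ is an average of $K$ independent nonnegative variables $Z$ with mean $1$ and second moment at most $v=2e^{50B^2/r}$.
For $s>0$, nonnegativity gives $\Expect e^{-sZ}\le1-s+s^2v/2\le e^{-s+s^2v/2}$.
The Chernoff bound with $s=0.1/v$ yields
\begin{equation}
\Pr\big[\nu(\ell_\tau)<0.9\,\mu(\ell_\tau)\big]\le e^{-K/(200v)}\le e^{-(L+B+1)},
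\end{equation}
where the last step uses Eq.~\eqref{eq:condition}.
By a union bound, we can fix patterns for which $\nu(\ell_\tau)\ge0.9\,\mu(\ell_\tau)$ for \emph{every} heavy $\tau$.

Now take any deterministic $(L,B)$-algorithm, which may depend on these patterns.
It has at most $2^B$ final transcripts, and on input $x$ it reaches each such $\tau$ with probability $\ell_\tau(x)$.
Those that are not heavy have total probability at most $0.02$ under $\mu$.
Summing over the heavy rejecting transcripts gives
\begin{equation}
\Pr_{\nu}[\text{reject}]\ge0.9\big(\Pr_{\mu}[\text{reject}]-0.02\big).
\end{equation}
The same holds for randomized algorithms by averaging.
For a correct algorithm the left side is at most $1/3$.
By Lemma~\ref{lem:no}, the right side is at least $0.9\,(0.98\cdot\frac23-0.02)=0.57$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:main}
Fix any classical access model and $T\le\sqrt d/25$.
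In each of the following cases, some task on sign vectors is solvable from $T$ copies but not by any $(L,B)$-algorithm:
\begin{enumerate}
\item[(a)] $T\ge2\log_2(L+d)+40$ and $B\le\sqrt{Td}/25$.
\item[(b)] $(L+B)B^{2T}\le c_T\,d^T$, where $c_T>0$ depends only on $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $r=d/4$.
The right side of Eq.~\eqref{eq:condition} is at least $2^T$.
On the left, $10^6(L+B)\le2^{T/2}$ and $e^{50B^2/r}\le e^{0.32T}\le2^{T/2}$.
For (b), take $r=B^2$ and $c_T=10^{-6}e^{-50}(1+T)^{-T}$.
\end{proof}

Part (a) is the claim made in the introduction: if $L=2^{\poly(n)}$, then $\poly(n)$ copies outperform $2^{n/2}$ bits of answers.
With $T=1$ and $L=B$, part (b) recovers the exponent $1/3$ of Klartag and Regev~\cite{kr}.
For fixed $T$ and $\delta>0$, it also shows that $L\le d^{T-\delta}$ forces $B\ge d^{\Omega(1)}$.
The exponent $T$ in this last statement is sharp.

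\begin{proposition}
For every $T$ there is a classical access model in which every task solvable from $T$ copies is solved with $L=\mathcal{O}(Tn\,d^T)$ and $B=\mathcal{O}(1)$.
\end{proposition}
\begin{proof}
Write $\ket{X}=\ket{x}^{\otimes T}$.
A query is a vector $\Phi$ with $d^T$ entries of $\mathcal{O}(Tn)$ bits each.
The answer is $\braket{\Phi|X}$, truncated to a large constant range and rounded to a small constant precision.

Given $M$, draw a uniform sign vector $g$ with $d^T$ entries, and query $g$ and $Mg$.
The product $\braket{X|g}\braket{g|M|X}$ has mean $\braket{X|M|X}$.
Its second moment is at most $3$, by Cauchy--Schwarz and the bound $\Expect|\braket{g|u}|^4\le3\norm{u}^4$.
Constantly many repetitions therefore estimate the mean to within $0.1$ with probability $0.9$.
Each exact answer has second moment at most $1$.
So for suitable constants, truncation occurs with probability at most $0.1$, and rounding the queries and answers changes the estimate by at most $0.01$.
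\end{proof}

\section{Dequantizing every algorithm\\ with SQ access}

We now show that the elaborate oracles allowed by Definition~\ref{def:model} gain little in the worst case.
We allow several input vectors, as is usual in dequantization.

\begin{theorem}
\label{thm:upper}
Consider a quantum algorithm that uses $T_j\ge1$ copies of $\ket{x_j}$ for $j=1,\ldots,C$, and let $T=\sum_jT_j$.
For $0<\varepsilon\le1$, its acceptance probability can be estimated to within $\varepsilon$, with probability at least $0.9$, using
\begin{equation}
\mathcal{O}\big(T\sqrt{Cd}/\varepsilon+T/\varepsilon^2\big)
\end{equation}
accesses to $\mathrm{SQ}(x_1),\ldots,\mathrm{SQ}(x_C)$.
The accesses do not depend on which measurement the algorithm performs.
\end{theorem}

The proof combines the usual importance sampling estimator~\cite{nest,tang19} with Hoeffding's averaging over all subsets of a sample~\cite{hoeffding}.
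The resulting estimate of $\ket{x}^{\otimes T}$ is very poor in Euclidean norm.
However, its covariance is small in Frobenius norm, and that is enough.

\begin{proof}
First let $C=1$.
Query the norm and rescale so that $\norm{x}=1$.
Sample $i$, query $x_i$, and set $\xi=\ket{i}/\overline{x_i}$.
Then $\Expect\xi=x$, and $\Expect\xi\xi^\dagger$ projects onto the coordinates where $x$ is nonzero.
So $\eta=\xi-x$ has mean zero, and $Q=\Expect\eta\eta^\dagger$ is a projector with $Qx=0$.

Take $m=kT$ independent samples $\xi_1,\ldots,\xi_m$, with the integer $k$ chosen below.
Let $\Sym$ project onto the symmetric subspace, and define
\begin{equation}
\hat X=\binom mT^{-1}\sum_{S\subseteq[m],\,|S|=T}\Sym\bigotimes_{s\in S}\xi_s.
\end{equation}
This vector has mean $X=x^{\otimes T}$.
Substituting $\xi_s=x+\eta_s$ gives
\begin{equation}
\hat X=\sum_{a=0}^T\frac{\binom Ta}{\binom ma}\sum_{|S|=a}\Sym\Big(\bigotimes_{s\in S}\eta_s\otimes x^{\otimes(T-a)}\Big).
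\end{equation}
Terms with different $S$ are uncorrelated, since some $\eta_s$ appears in only one of them.
Hence
\begin{align}
\Expect\hat X\hat X^\dagger&=\sum_{a=0}^T\frac{\binom Ta}{\binom ma}\,\Pi_a,\\
\Pi_a&=\binom Ta\Sym\big(Q^{\otimes a}\otimes(xx^\dagger)^{\otimes(T-a)}\big)\Sym.\nonumber
\end{align}
The $\binom Ta$ placements of the $a$ factors $Q$ give mutually orthogonal projectors, and their sum commutes with $\Sym$.
Thus $\Pi_a$ projects onto the symmetric tensors with $a$ factors in the range of $Q$ and the rest along $x$.
These projectors are mutually orthogonal, $\Pi_0=XX^\dagger$, and $\Pi_a$ has rank at most $d^a$.
Also $\binom Ta/\binom ma\le k^{-a}$.
So if $k^2>d$, we have $\Expect\hat X\hat X^\dagger=XX^\dagger+\Sigma$, where $\Sigma\ge0$, $\Sigma X=0$, and
\begin{equation}
\norm{\Sigma}\le\frac1k,\qquad1+\tr\Sigma^2\le\frac{1}{1-d/k^2}.
\end{equation}

For general $C$, build such an estimator for each $x_j$ from $kT_j$ samples, and take the tensor product.
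The second-moment matrices multiply.
With $X=\bigotimes_jx_j^{\otimes T_j}$ and $k^2\ge2Cd$, we again get $\norm{\Sigma}\le1/k$, and
\begin{equation}
\tr\Sigma^2\le(1-d/k^2)^{-C}-1\le2Cd/k^2.
\end{equation}

Finally, let $\hat X'$ be an independent copy of $\hat X$, and output the real part of $Y=\hat X^\dagger M\hat X'$.
The mean of $Y$ is the acceptance probability $p=X^\dagger MX$, and
\begin{align}
\Expect|Y-p|^2&=2X^\dagger M\Sigma MX+\tr(M\Sigma M\Sigma)\nonumber\\
&\le2\norm{\Sigma}+\tr\Sigma^2\le\frac2k+\frac{2Cd}{k^2}.
\end{align}
For $k=\lceil40/\varepsilon^2+7\sqrt{Cd}/\varepsilon\rceil$ this is below $\varepsilon^2/10$, and Chebyshev's inequality applies.
We have used $4kT+C$ accesses.
\end{proof}

On sign vectors, the algorithm can draw the samples itself and each answer is one bit.
So in the setting of Corollary~\ref{cor:main}(a), SQ access is within a factor $\mathcal{O}(\sqrt T)$ of the best access model.

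Theorem~\ref{thm:upper} also turns classical lower bounds into quantum ones: a task that needs $R$ SQ accesses needs $\Omega(R/\sqrt d)$ copies.
For example, for fixed $k$, the $k$-fold Forrelation problem takes $\mathcal{O}(1)$ coherent queries to the entries of a sign vector, but $\widetilde\Omega(d^{1-1/k})$ classical queries~\cite{bs}.
It therefore needs $\widetilde\Omega(d^{1/2-1/k})$ copies of the corresponding state.

The theorem cannot be extended to algorithms that output samples or states.
One copy suffices for Fourier sampling, which needs $\Omega(d)$ classical queries at small constant error~\cite{montanaro}.

\section{A matching lower bound\\ for SQ access}

Tomography takes about $d$ copies, so one might expect $T$ copies to be worth only $\sqrt{Td}$ SQ accesses.
In fact, $\sqrt d$ copies can already be worth nearly the whole vector.
The hard instance is a version of Forrelation with a random orthogonal matrix~\cite{aa,tal}, in which perfect correlation must be distinguished from nearly perfect correlation.

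\begin{theorem}
\label{thm:tight}
For every $T\ge16n$, some task solvable from $T$ copies requires $\Omega(\min\{d/n,\,T\sqrt d/n^3\})$ SQ accesses, even if entries are returned exactly.
The quantum algorithm applies one fixed measurement to each copy separately.
\end{theorem}
\begin{proof}
Let $D=d/2$ and $U=\big(\begin{smallmatrix}0&O\\O^{\mathsf T}&0\end{smallmatrix}\big)$, where $O$ is a real orthogonal matrix of size $D/2$.
We choose $O$ so that every principal submatrix of $U$ obeys
\begin{equation}
\norm{U_J}\le c_1\sqrt{n|J|/d}
\label{eq:rip}
\end{equation}
for a constant $c_1$.
A Haar-random $O$ works with high probability.
Indeed, $\Pr[|a^{\mathsf T}Ua|>t]\le2e^{-dt^2/8}$ for each fixed unit vector $a$.
A union bound over $1/4$-nets of the unit spheres of all $s$-element coordinate sets, with at most $(9D)^s$ points in total for each $s$, gives Eq.~\eqref{eq:rip}.

\emph{The task.}
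Put $\varepsilon=16n/T$, and let $\Pi_-=(I-U)/2$.
To each $u\in\mathbb{R}^D$ with $\max_iu_i^2\le2n$ we associate
\begin{equation}
x=(u_i)_{i\le D}\oplus\Big(\sqrt{2n-u_i^2}\Big)_{i\le D}\in\mathbb{R}^d.
\end{equation}
This is a yes instance if $\Pi_-u=0$, and a no instance if $\norm{\Pi_-u}^2\ge\varepsilon D/4$.
Since $\norm{x}^2=2nD$, the projector $\Pi_-\oplus0$ has probability $0$ in the first case and at least $2/T$ in the second.
So $T$ copies suffice.

Each access to $\mathrm{SQ}(x)$ can be simulated by reading at most one entry of $u$.
To sample, pick $i$ uniformly, read $u_i$, and choose between the two associated coordinates.
Let $\mathcal{N}_\kappa$ be the centered Gaussian distribution with covariance $I+\kappa U$.
With probability $1-o(1)$, a sample from $\mathcal{N}_1$ gives a yes instance and a sample from $\mathcal{N}_{1-\varepsilon}$ gives a no instance.
It remains to bound how well a deterministic algorithm that adaptively reads $m$ distinct entries can distinguish these distributions.
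We may assume $\beta=c_1\sqrt{nm/d}\le1/2$, since otherwise $m=\Omega(d/n)$.

\emph{Cholesky factors.}
For an ordered list $J$ of at most $m$ distinct indices and $\kappa\in[0,1]$, write $I+\kappa U_J=G_\kappa G_\kappa^{\mathsf T}$, with $G_\kappa$ lower triangular with positive diagonal.
Then $\norm{G_\kappa}^2\le3/2$ and $\norm{G_\kappa^{-1}}^2\le2$.
The squared diagonal entries are conditional variances, and they lie in $[1/2,1]$.
Differentiating gives
\begin{equation}
\partial_\kappa G_\kappa=G_\kappa\,\mathrm{Tri}\big(G_\kappa^{-1}U_JG_\kappa^{-\mathsf T}\big),
\end{equation}
where $\mathrm{Tri}$ keeps the strictly lower triangle and half of the diagonal.
On matrices of size at most $d$, this map increases the operator norm by a factor $\mathcal{O}(\log d)$~\cite{kp}.
Hence for every such list,
\begin{equation}
\norm{G_1-G_{1-\varepsilon}}\le\sigma,\qquad\sigma=\mathcal{O}(\varepsilon\beta n).
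\label{eq:chol}
\end{equation}

\emph{Relative entropy.}
Run the algorithm on $u\sim\mathcal{N}_1$, and let $J=(j_1,\ldots,j_m)$ be the list it reads.
The entries of $g=G_1^{-1}u_J$ are the standardized prediction errors of the successive answers.
They are independent standard Gaussians, and $j_t$ is a function of $g_1,\ldots,g_{t-1}$.
Put $g'=G_{1-\varepsilon}^{-1}u_J$.
Then $g_t'=a_tg_t+b_t$, where $a_t\ge1/\sqrt2$ and $b_t$ are determined by the past.
The relative entropy between the two conditional laws of the $t$-th answer is
\begin{equation}
\frac{a_t^2+b_t^2-1}{2}-\ln a_t\le\frac32\big[(a_t-1)^2+b_t^2\big].
\end{equation}
By the chain rule, the relative entropy $H$ between the two transcript distributions satisfies
\begin{equation}
H\le\tfrac32\Expect\norm{g'-g}^2\le3\Expect\norm{(G_1-G_{1-\varepsilon})g}^2.
\label{eq:kl}
\end{equation}

The matrix in Eq.~\eqref{eq:kl} depends on $g$, so we bound its rows using martingales.
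For $s<m$ and $i\notin\{j_1,\ldots,j_s\}$, let $\Delta_s(i)$ be the entry in the last row and $s$-th column of $G_1-G_{1-\varepsilon}$ for the list $(j_1,\ldots,j_s,i)$.
Set $\Delta_s(i)=0$ for the other $i$.
This number is determined by $g_1,\ldots,g_{s-1}$.
The corresponding Cholesky entry is unchanged if further indices are inserted just before $i$.
So Eq.~\eqref{eq:chol} gives $\sum_{s<t}\Delta_s(i)^2\le\sigma^2$ for all $i$ and all $t\le m$.

It follows that for fixed $i$, the sum $N_t(i)=\sum_{s<t}\Delta_s(i)g_s$ satisfies $\Expect e^{\lambda N_t(i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
Hence $\Expect\max_iN_t(i)^2=\mathcal{O}(\sigma^2n)$.
The $t$-th entry of $(G_1-G_{1-\varepsilon})g$ is $N_t(j_t)$ plus a diagonal term of size at most $\sigma|g_t|$.
Therefore
\begin{equation}
H=\mathcal{O}(m\sigma^2n)=\mathcal{O}\Big(\frac{m^2n^6}{T^2d}\Big).
\end{equation}
By Pinsker's inequality, a successful algorithm needs $H=\Omega(1)$, and so $m=\Omega(T\sqrt d/n^3)$.
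\end{proof}

\section{Discussion}

Ref.~\cite{chm} showed that SQ access can be exponentially stronger than quantum state inputs.
We have shown that every classical access model with queries of length $2^{\poly(n)}$ can also be exponentially weaker, whether or not it can be simulated from copies.
The worst-case gap is $2^{n/2}$ up to polynomial factors, and SQ access already attains it.
Enlarging the oracle changes which tasks exhibit this gap, but it does not remove the gap.

Our general theorems concern access to data.
The estimator in Theorem~\ref{thm:upper} may take a long time to evaluate, and the measurement in Theorem~\ref{thm:main} need not have a small circuit.
The latter is unavoidable at this level of generality, since an oracle could accept a circuit and run it on copies of $\ket{x}$.
By the recently announced constant-error solution of the unitary synthesis problem~\cite{synthesis}, the subspace union problem can be solved in polynomial time given coherent access to a fixed classical table that depends only on the task.
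The separation in Proposition~\ref{prop:toy} needs no such table.

We leave three questions open.
First, the best cost over all access models lies between $\sqrt{Td}$ and $T\sqrt d$, and we have closed this gap only for SQ access.
Second, for a single copy and short queries, the exponent is still known only to lie between $1/3$ and $1/2$~\cite{kr,adgg}.
Corollary~\ref{cor:main}(b) with $L=B$ gives the exponent $T/(2T+1)$ for $T$ copies.
Third, suppose two input vectors are held by separate oracles that may depend on the task.
An exponential separation in that setting is known for relations~\cite{gavinsky}, but we do not know of one for decision tasks.

\end{document}
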